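# Evolving Aspirations Need Not Respect Individual Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

Bendor, Mookherjee and Ray (2001) showed that when two reinforcement learners revise their aspirations only between infinitely long rounds of play, every stable outcome is individually rational. They asked whether the outcomes selected when aspirations and behavior adjust together are always among these stable outcomes. We show that they are not. We study generic finite two-player games, rounds of any finite length, and reinforcement rules with inertia whose response to small disappointments is at most linear. Trembles vanish first, and aspirations then adjust slowly. An action pair has long-run probability exponentially close to one in some game with the same ordinal payoffs if and only if it is Pareto-efficient. Thus a player can be held at her worst payoff. This happens even in the symmetric Prisoners' Dilemma, under the switching rule and aspiration trembles of Karandikar, Mookherjee, Ray and Vega-Redondo (1998): if the temptation is large enough, one player exploits the other almost all the time.

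## 1 Introduction

A satisficing player repeats actions that meet her aspiration and experiments when they do not. She needs no model of her opponent. Even so, she seems to have one protection. If her aspiration falls to her maxmin payoff, some action will satisfy her whatever the opponent does, and sooner or later she should find it.

Bendor, Mookherjee and Ray (2001), henceforth BMR, confirm this in a model where play is divided into infinitely long rounds and aspirations change only between rounds. Their solution concept is the *pure stable outcome* (pso). Every pso is individually rational, and is either efficient or a special kind of Nash equilibrium that they call protected. Every efficient and strictly individually rational action pair is a pso.

Infinite rounds are a device for tractability. In the model of Karandikar, Mookherjee, Ray and Vega-Redondo (1998), henceforth KMRV, aspirations move after every play. BMR observe in their Section 10 that the KMRV prediction for the Prisoners' Dilemma, mutual cooperation, is one of the two pso's of that game. They ask whether simultaneous adjustment refines the set of pso's in more general games. They also ask about finite rounds, aspiration trembles, and reversing the order of trembles and aspiration revisions.

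This paper answers the refinement question in the negative, and determines how much of the BMR characterization survives. Rounds may have any finite length $n$, so the KMRV model is the case $n=1$. As in KMRV, the tremble probability goes to zero first, and the weight $\lambda$ on past aspirations is then taken close to one. We call an outcome *strongly selected* if the long-run probability of everything else is exponentially small in $n/(1-\lambda)$. For generic games and the rules of Section 2, we obtain three results.

First, every efficient action pair is strongly selected in some game with the same ordinal payoffs. Individual rationality plays no role. One game serves for all round lengths, so long rounds do not restore the BMR prediction.

Second, no inefficient pair is strongly selected. Efficiency is therefore the only ordinal restriction on a strongly selected pair.

Third, neither asymmetry nor a large game is needed. In the symmetric Prisoners' Dilemma with KMRV's rule and trembles, a large temptation payoff drives the long-run probabilities of both pso's to zero.

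The mechanism is as follows. An occasional very large payoff keeps a player's aspiration above all his ordinary payoffs, so he keeps experimenting. His experiments sometimes benefit his opponent. This lifts her aspiration above her maxmin payoff, and her safe action stops satisfying her. Play then settles only after an unusual run of events lowers someone's aspiration, and the player with less at stake needs the shorter run.

Section 2 describes the model. Section 3 studies large stakes for one player, and Section 4 gives the characterization. Section 5 contains applications, Section 6 discusses related work, and Section 7 concludes. Proofs are in the Appendix.

## 2 Reinforcement Behavior with Evolving Aspirations

Player A (he) chooses a row $a$ and player B (she) a column $b$. Each has finitely many actions, and at least two. An action pair $c$ yields payoffs $h(c)=(f(c),g(c))$. The game is *generic* if $f$ and $g$ are each one-to-one. Two games are *ordinally equivalent* if each player ranks the pairs in the same way in both.

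A pair is *efficient* if no other pair Pareto dominates it. It is *individually rational* (IR) if it gives each player at least the pure-strategy maxmin payoff, and *strictly* IR if it gives each player more. These properties are ordinal.

### 2.1 Reinforcement and Inertia

We describe A; the same assumptions apply to B. He has an aspiration $F$ and a probability vector $\alpha$ from which he draws his action. The two players' draws are independent. If he plays $a$ and receives $f$, his *shortfall* is $z=(F-f)^+$. His next vector $\alpha'$ is a continuous function of $(\alpha,a,f,F)$.

We assume that there are constants $p\in(0,1)$ and $M$, and a nondecreasing function $\varphi:(0,\infty)\to(0,p]$, with the following properties.

**Inertia (I).** $\alpha'(a)\ge p$.

**Positive Reinforcement (PR).** $1-\alpha'(a)\le(1-p)(1-\alpha(a))+Mz$.

**Negative Reinforcement (NR).** If $z>0$, then $\alpha'(a')\ge\varphi(z)$ for every $a'$.

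These are quantitative versions of the BMR assumptions. They add a uniform bound in (NR), and KMRV's linear bound on the response to a shortfall. The rules stay fixed when we vary the game.

The main example is the *switching rule* of KMRV. The player abandons $a$ with probability $q(z)$, spread evenly over his other actions. Here $q$ is continuous and nondecreasing, $q(0)=0$, $0<q(z)\le Mz$ for $z>0$, and $\sup q<1$.

For a second example, let $\nu$ be the vector prescribed by the switching rule and let $\mathbf 1_a$ be the vector concentrated on $a$. The Bush–Mosteller rule
$$\alpha'=p\mathbf 1_a+(1-p)[(1-\omega)\alpha+\omega\nu],\qquad 0<\omega<1,$$
satisfies both our assumptions and all those of BMR.

### 2.2 Aspirations

A round consists of $n\ge1$ plays. The aspirations $H=(F,G)$ are fixed during a round. At its end they become $\lambda H+(1-\lambda)\Pi$, where $\Pi$ is the realized average payoff vector of the round and $0<\lambda<1$. The rate of adjustment per play is
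$$\varepsilon=(1-\lambda)/n.$$
Each aspiration lies in a compact interval whose interior contains the player's payoffs.

### 2.3 Trembles

After each round, each player independently trembles with probability $\eta$. The model uses one of the following two kinds of tremble.

**Aspiration trembles**, as in KMRV. The aspiration $F$ is redrawn. If $F$ is interior, the new value lies in $(F,F+x)$ with positive probability for every $x>0$.

**Behavior trembles**, of the kind used by BMR. The vector $\alpha$ is redrawn, and is totally mixed with positive probability. In this case we assume, as BMR do, that the rules map totally mixed vectors to totally mixed vectors.

The distribution of the new value depends weakly continuously on the old one, and does not depend on $\lambda$, $n$ or $\eta$.

### 2.4 Limiting Outcomes

A statement holds *for slow adjustment* if there is $\lambda_0<1$ such that it holds for all $\lambda\ge\lambda_0$ and all $n\ge1$. Likewise, $o(1)$ denotes a quantity that vanishes as $\lambda\to1$, uniformly in $n$. The game, the rules and the tremble distributions are held fixed.

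In the *pure state* $c$, the pair $c$ is played with probability one and aspirations equal $h(c)$. Without trembles, every pure state is absorbing. Let $W(d,c)$ be the probability of converging to $c$ if a randomly chosen player trembles at the pure state $d$ and no further tremble occurs.

**PROPOSITION 1.** *In a generic game, for slow adjustment, $W$ is a stochastic matrix with a unique invariant distribution $\pi$. As $\eta\to0$, the invariant measures of the perturbed process converge weakly to $\pi$.*

This reduction follows KMRV and Chasparis, Arapostathis and Shamma (2013). We include a proof because our rules and timing are more general.

**Definition.** A set $Y$ of pairs is *strongly selected* if there is $r>0$ such that $\pi(Y)\ge1-e^{-r/\varepsilon}$ for slow adjustment. A pair $c$ is strongly selected if $\{c\}$ is.

## 3 High Stakes for One Player

A player with enough at stake gets his way, whatever this costs his opponent.

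**PROPOSITION 2.** *Consider a generic game with payoffs in $[0,\Delta]$, in which B's payoffs within any column differ by at least $\gamma\in(0,1]$. There is $K_0$, depending only on $\Delta$, $\gamma$ and $(p,M,\varphi)$, with the following property. If a bonus $K\ge K_0$ is added to A's payoffs on a nonempty set $U$ of pairs, then $U$ is strongly selected.*

For play to settle outside $U$, A's aspiration must fall from about $K$ to about $\Delta$. This requires $U$ to be almost absent for a number of plays of order $(\log K)/\varepsilon$. But A experiments throughout that time. His experiments make B's payoff fluctuate around her aspiration, so she experiments too, and $U$ is visited at a positive rate. The fall therefore has probability at most $e^{-\kappa(\log K)/\varepsilon}$ for some $\kappa>0$.

Settling inside $U$ requires only that bounded shortfalls be tolerated until aspirations adapt. This has probability at least $e^{-C/\varepsilon}$, with $C$ independent of $K$.

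## 4 Characterization of Strongly Selected Outcomes

A bonus on an arbitrary set changes A's ranking of outcomes, and may change the pso's. Our main result keeps both rankings fixed.

**PROPOSITION 3.** *Let $c$ be an efficient pair in a generic game, and fix the players' rules. There is an ordinally equivalent game in which $c$ is strongly selected. This game does not depend on the tremble distributions.*

The converse holds, and in $2\times2$ games with aspiration trembles it needs no reference to a rate.

**PROPOSITION 4.** *Let $d$ be an inefficient pair in a generic game.*

*(a) $1-\pi(d)\ge e^{-o(1)/\varepsilon}$. In particular, $d$ is not strongly selected.*

*(b) In a $2\times2$ game with aspiration trembles, $\pi(d)$ is bounded away from one for slow adjustment.*

To prove Proposition 3, we give each player a bonus on the pairs that he or she likes at least as much as $c$. Since $c$ is efficient, it is the only pair at which both bonuses are paid.

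Two difficulties arise. If $c$ is not IR for B, she has a column that always pays her bonus, and A's aspiration decays while she plays it. We therefore make his bonus much larger than hers. Also, play may cycle among pairs at which exactly one player is dissatisfied, while reaching $c$ requires both to move at once. A second bonus for B breaks such a cycle.

BMR prove that every pso is IR (their Proposition 10), and that every efficient, strictly IR pair is a pso (their Proposition 11). This gives the answer to their question.

**COROLLARY.** *If a generic game has an efficient pair that is not IR, then in some ordinally equivalent game the total long-run probability of the pso's tends to zero as $\lambda\to1$, uniformly in $n$. If instead every efficient pair is strictly IR, then every strongly selected pair in every ordinally equivalent game is a pso.*

## 5 Applications

### 5.1 A Prisoners' Dilemma with Unequal Temptations

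Consider the following game, with $K>1$.

| | $\mathsf C$ | $\mathsf D$ |
|---|---|---|
| $\mathsf C$ | $(2,\,2)$ | $(0,\,2+1/K)$ |
| $\mathsf D$ | $(3+K,\,0)$ | $(1,\,1)$ |

Its pso's are $\mathsf{CC}$ and $\mathsf{DD}$. Mutual cooperation uniquely maximizes $f+Kg$, so it is efficient even among lotteries over pairs.

Apply Proposition 2 with $\Delta=3$, $\gamma=1$ and $U=\{\mathsf{DC}\}$. For large $K$, the pair $\mathsf{DC}$ is strongly selected. Player B almost always uses a strictly dominated action and receives her worst payoff, although she could guarantee herself 1.

### 5.2 The Symmetric Prisoners' Dilemma

Now let $\theta>\sigma>\delta>0$.

| | $\mathsf C$ | $\mathsf D$ |
|---|---|---|
| $\mathsf C$ | $(\sigma,\sigma)$ | $(0,\theta)$ |
| $\mathsf D$ | $(\theta,0)$ | $(\delta,\delta)$ |

**PROPOSITION 5.** *Suppose that both players use the switching rule with the same function $q$, and that trembles are aspiration trembles. There are $r>0$ and $\theta_0$, depending only on $q$ and $\sigma$, such that for every $\theta>\theta_0$ and for slow adjustment,*
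$$\pi(\mathsf{CC})+\pi(\mathsf{DD})\le(\theta_0/\theta)^{r/\varepsilon}.$$

If the players also have the same tremble distributions, then $\pi$ is symmetric, and the weight on each of $\mathsf{DC}$ and $\mathsf{CD}$ tends to $1/2$.

Here both players have much at stake, and their experiments drive both aspirations far above $\sigma$. For cooperation to become acceptable, both must go without the temptation payoff for a long time. For exploitation to become acceptable, only one of them must. The second event is exponentially more likely.

With $n=1$ this is the KMRV process. BMR report the KMRV cooperation result without a restriction on payoffs. Proposition 5 shows that it cannot hold without an upper bound on the temptation.

### 5.3 Strictly Competitive Games

Suppose that the players rank the pairs of a generic game in opposite orders, and that there is a saddle point. The saddle point is the only IR pair, and so the only candidate for a pso. But every pair is efficient. By Proposition 3, each pair is strongly selected under some choice of payoffs representing these rankings.

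## 6 Related Literature

The closest papers are BMR and KMRV. The latter treats a class of symmetric $2\times2$ games. Chasparis, Arapostathis and Shamma (2013) extend the KMRV process to finite games with many players, and correct a step in the reduction to a finite chain. Their efficiency results concern coordination games with a payoff-dominant set of outcomes. Our Lemma 1 is a version of their Proposition 3.3 and of Lemma 1 in BMR.

Cho and Matsui (2005) study symmetric $2\times2$ games in which aspirations are averages of all past payoffs. They find that cooperation in the Prisoners' Dilemma requires the gain from defection to be modest. The observation that a large temptation can obstruct cooperation is thus not new. They use stochastic approximation to follow the mean motion of aspirations. With a constant adjustment rate, play always settles at a pure state, and Proposition 5 identifies the state by comparing rare departures from the mean motion.

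Napel (2003) obtains efficiency in the ultimatum minigame, and finds numerically that persistence and stubbornness help a player. Our results allow identical rules and adjustment rates, and vary only the payoffs. Arieli and Babichenko (2012) and Marden, Young and Pao (2014) obtain efficiency with different payoff-based procedures.

Bendor, Diermeier, Siegel and Ting (2011) discuss folk theorems in which suitable aspirations make any outcome absorbing. Here too every pair is absorbing, and the question is which one trembles select. Our final comparison of entry and exit probabilities is in the spirit of Ellison (2000).

## 7 Concluding Comments

Efficiency and individual rationality appear side by side in the BMR characterization, but they are not equally robust. With finite rounds and trembles that vanish first, efficiency still constrains a strongly selected pair and individual rationality does not.

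The results have limits. They concern the invariant distribution, and the waiting times involved can be very long. The required bonuses and the threshold $\theta_0$ may be large, and we make no claim about symmetric dilemmas with moderate temptation. Finally, outside the case covered by Proposition 4(b), we have not determined whether the weight on an inefficient pair can tend to one at a subexponential rate.

## Appendix: Proofs

Unless a tremble is mentioned, we consider the unperturbed process, with a round starting at date 0. At date $t$ the pair is $c_t$, the payoffs are $f_t,g_t$, and the aspirations are $F_t,G_t$. The history at $t$ includes $c_t$. Estimates are for slow adjustment, and are uniform in $n$ and in the history. Constants hidden in $O(\cdot)$ may depend on the game and the aspiration intervals.

Put $\rho=\varphi(1)^2$. A prescribed next pair has probability at least $\rho$ if every player who must change action has shortfall at least 1. We use five elementary facts. The first three follow from the updating formula, and hold for either player.

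**(A1)** An aspiration changes by $o(1)$ from one date to the next.

**(A2)** If $f_t,\dots,f_{t+j-1}\le u$, then $(F_{t+j}-u)^+\le e^{-\varepsilon j}\big((F_t-u)^++o(1)\big)$. The symmetric statement holds for payoffs at least $u$. In particular, from some date $t_0=O(1/\varepsilon)$ on, each aspiration exceeds the player's largest payoff by at most 1.

**(A3)** Suppose that $F_0$ and the payoffs received are nonnegative, and that $0\le t-s=O(1/\varepsilon)$. Then $F_t\ge e^{-\varepsilon(t-s)-o(1)}F_s$. If $t$ begins a round, then also
$$F_t\ge\varepsilon e^{-\varepsilon(t-s)-o(1)}\sum_{j=s}^{t-1}f_j.$$

**(A4)** Suppose that successive trials each succeed with conditional probability at least $x$. The probability that a given stretch of dates contains at least $j$ trials and fewer than $xj/2$ successes is at most $e^{-xj/8}$. This holds because $2^{-\text{successes}}(1-x/2)^{-\text{trials}}$ is a supermartingale.

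**(A5)** Suppose that some dates are marked, according to the history at the date. Suppose that after each marked date $t\ge t_0$, with conditional probability at least $x$, no date beyond $t+N'$ is marked. On any path this can happen for at most $N'+1$ marked dates. So the expected number of marked dates is at most $t_0+(N'+1)/x$.

**LEMMA 1.** *Let $C_0=M/p^2$. If the shortfalls at date $t$ are $z^A$ and $z^B$, then $c_t$ is repeated forever with conditional probability at least*
$$\exp\big(-[C_0(z^A+z^B)+o(1)]/\varepsilon\big).$$
*Also, with probability at least $e^{-1/p^2}$, a player keeps his action for as long as he has no shortfall, whatever the opponent does.*

**Proof.** Let $y_j$ be the probability that A changes action at date $t+j$, given that $c_t$ has been repeated until then. Let $z_j$ be his shortfall at $t+j$ on this path, and put $y_0=1$. By (PR), $y_{j+1}\le(1-p)y_j+Mz_j$. Hence $\sum_{j\ge1}y_j\le(1+M\sum_j z_j)/p$.

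By (I), $y_j\le1-p$ for $j\ge1$, so $-\log(1-y_j)\le y_j/p$. Therefore
$$\prod_{j\ge1}(1-y_j)\ge\exp\Big(-\big(1+M\textstyle\sum_jz_j\big)/p^2\Big).$$
By (A2), $\sum_jz_j\le(z^A+o(1))/\varepsilon$. Multiplying by the corresponding bound for B gives the first claim. For the second, note that $y_j\le(1-p)^j$ on every path without shortfalls. ■

Write $J(d,c)=(f(d)-f(c))^++(g(d)-g(c))^+$.

**LEMMA 2.** *For distinct pairs $d,c$ in a generic game, at least one of the following holds.*

*(a) $W(d,c)\ge\exp\big(-[C_0J(d,c)+o(1)]/\varepsilon\big)$.*

*(b) The pairs $d$ and $c$ share no action, some pair $d'$ sharing an action with each of them dominates $d$, and $W(d,d')$ is bounded away from zero.*

**Proof.** Let $d=(a,b)$ and $c=(a^*,b^*)$. Exchanging the players if necessary, assume $a\ne a^*$, and put $d'=(a^*,b)$. Fix $x>0$ smaller than a quarter of every gap between two payoffs of a player.

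The following event has probability bounded away from zero. Under aspiration trembles, A's aspiration rises by an amount in $(x_0,x)$, for a suitable fixed $x_0>0$, and $d'$ is played at date 1. Under behavior trembles, A trembles and $d'$ is played at date 0; here put $x_0=x$. There are three cases.

*Case 1: $d'=c$ or $g(d')<g(d)$.* Either $c$ has been played, or B is dissatisfied and $c$ follows with probability bounded away from zero.

*Case 2: $d'\ne c$ and $d'$ dominates $d$.* No shortfall arises while $d'$ is repeated. Lemma 1 gives (b).

*Case 3: $d'\ne c$, $f(d')<f(d)$ and $g(d')>g(d)$.* Choose $x'\in(0,x)$ so small that, with $N=\lceil x'/\varepsilon\rceil$, no aspiration can move by more than $x_0/2$ in $N+3$ dates. With probability at least $p^{2N}$, the pair $d'$ is repeated $N$ times. By (A2), $G$ then exceeds $g(d)$ by a fixed positive amount.

A's shortfall at $d'$ is at least $x$, so each of his actions now has weight at least $\varphi(x)$. Thus $d$ is played next with probability at least $p\varphi(x)$, and there B's shortfall is bounded away from zero. A's next weight on $a^*$ is also bounded away from zero. Under aspiration trembles, this is because his shortfall at $d$ is at least $x_0/2$. Under behavior trembles, it is because a compact set of totally mixed vectors is mapped into another such set. So $c$ follows with probability bounded away from zero.

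In Cases 1 and 3, $c$ is reached with aspirations within $2x$ of $h(d)$. By Lemma 1,
$$-\varepsilon\log W(d,c)\le C_0(J(d,c)+4x)+2x\log(1/p)+o(1).$$
Since $x$ can be arbitrarily small, (a) follows. ■

**Proof of Proposition 1.** Fix $\lambda$ and $n$. In the proof of Lemma 1, the $y_j$ are bounded by a summable sequence that does not depend on the history. So each run of a pair is infinite with probability bounded away from zero. Also, the probability that a run is finite but longer than $j$ tends to zero uniformly as $j\to\infty$. The date of the last change of pair is therefore tight, uniformly in the initial state. After that date, the state converges to a pure state at a uniform rate.

Let $P$ be the unperturbed kernel for one round. It preserves continuous functions. We have shown that $P^k\psi\to P^\infty\psi$ uniformly for each continuous $\psi$, where $P^\infty$ is a kernel concentrated on pure states. So $P^\infty$ also preserves continuous functions, and $W$ is stochastic.

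The perturbed kernel is $(1-\chi)P+\chi PQ_\eta$, where $\chi=1-(1-\eta)^2$. As $\eta\to0$, $Q_\eta$ converges in total variation to the kernel $Q$ of a single tremble. Invariant measures exist by continuity and compactness, and any such measure $\mu$ satisfies
$$\mu=\mu PQ_\eta\sum_{k\ge0}\chi(1-\chi)^kP^k.$$
Every weak limit point therefore satisfies $\pi=\pi PQP^\infty$. It is concentrated on pure states, and $\pi=\pi W$. By Lemma 2, $W$ is irreducible, so the limit point is unique. ■

For a set $Y$ of pairs, let $\operatorname{out}(Y)=\max_{d\in Y}W(d,Y^c)$. Under both $W$ and $W^2$, the stationary flows into and out of $Y$ are equal. Hence
$$\sum_{d\notin Y}\pi(d)\,(W+W^2)(d,Y)\le3\operatorname{out}(Y).\tag{1}$$

The next lemma bounds the probability that a high aspiration *ever* falls.

**LEMMA 3.** *Suppose that a player's payoffs are nonnegative, that they are at least $K$ on a set $Y$, and that his initial aspiration is at least $K$. Let $\tau'$ be the first date at which his aspiration is at most $\Delta+1$, and let $\tau\le\tau'$ be a stopping time. Call date $t$ "open" if $t<\tau$ and $c_t\notin Y$.*

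*Let $\kappa\in(0,1)$, $\ell\ge1/\kappa$, $N=\lceil\ell/\varepsilon\rceil$ and $K\ge(\Delta+1)e^{2\ell+1}$. Assume that:*

*(i) the expected number of open dates is at most $e^{C/\varepsilon}$;*

*(ii) given any history at $t$, the probability that $\tau\ge t+N$ and fewer than $\kappa N$ of $c_t,\dots,c_{t+N-1}$ lie in $Y$ is at most $2e^{-\kappa N}$.*

*Then $\Pr(\tau=\tau'<\infty)\le2e^{(C-\kappa\ell)/\varepsilon}$.*

**Proof.** Suppose that $\tau=\tau'<\infty$. This date begins a round. By (A3), $\tau>2N$, and the number $j$ of visits to $Y$ during $[\tau-2N,\tau)$ satisfies $\varepsilon e^{-2\ell-o(1)}Kj\le\Delta+1$. So $j<1/\varepsilon\le\kappa N$. Hence some date $t\in[\tau-2N,\tau-N)$ is open, and the event in (ii) occurs for it. Sum over $t$ and use (i). ■

**LEMMA 4.** *Suppose that column $b$ is played at date $t$. Suppose that B's payoffs in this column differ by at least $\gamma\in(0,1]$, and that the largest is at most $G_t+\Delta+1$. Suppose also that, before a stopping time $\tau$, A's shortfall is at least 1 throughout the column.*

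*Then for any pair $c$, with conditional probability at least $e^{-C/\varepsilon}$, either $c$ is played or $\tau$ arrives within $C/\varepsilon$ dates. Here $C$ depends only on $\Delta$, $\gamma$ and $\varphi$.*

**Proof.** Prescribe the following path, stopping if $\tau$ arrives. A goes to B's best pair in the column. That pair is played $\lceil\varepsilon^{-1}\log(2(\Delta+2)/\gamma)\rceil$ times. Then A moves to another pair in the column. By (A2), B's shortfall there is at least $\gamma/2$. Finally, $c$ is played. Each step has probability at least $\varphi(\gamma/2)^2$. ■

**LEMMA 5.** *Consider the game with bonus $K$ in Proposition 2, and let $r>0$. There is $K_0$, depending only on $r,\Delta,\gamma$ and $(p,M,\varphi)$, such that if $K\ge K_0$, $F_0\ge K$ and $G_0\ge0$, then*
$$\Pr(F_t\le\Delta+1\text{ for some }t)\le e^{-r/\varepsilon}.$$

**Proof.** We apply Lemma 3 to A, with $Y=U$ and $\tau=\tau'$. At an open date, A's shortfall is at least 1.

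*Condition (i).* Take an open date $t\ge t_0$. If the current column meets $U$, then A can move into $U$ at once. Otherwise Lemma 4 leads into $U$, unless $\tau$ arrives first. In $U$ both shortfalls are at most $\Delta+1$, and Lemma 1 bounds the probability that the pair is repeated forever. By (A5), condition (i) holds with $C$ depending only on $\Delta,\gamma$ and $(p,M,\varphi)$.

*Condition (ii).* Put
$$R=\Delta+1,\qquad \xi=\frac{\rho\gamma}{64},\qquad \kappa=\frac{\varphi(\xi)^2\xi}{16R},$$
and let $\ell\ge3R/\xi$. Suppose that the event in (ii) occurs in the window $[t,t+N)$.

At least $N/2$ of the dates $t,\dots,t+N-2$ are open. After each, A alone changes action with probability at least $\rho$. By (A4), outside an event of probability $e^{-\rho N/16}\le e^{-\kappa N}$, the window contains at least $\rho N/4$ such changes.

Call date $s$ *bad* if $G_s-g_s\ge\xi$, and let $k$ be the number of bad dates in the window. The dates with $G_s>R$ are bad, and form an initial segment of the window. Let $S$ be the rest of the window.

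Over a complete round, $\sum(g_s-G_s)$ equals the change in $G$ divided by $\varepsilon$. These changes telescope, and $S$ contains at most two incomplete rounds. So $\sum_S(g_s-G_s)\le3R/\varepsilon\le\xi N$. Also $\sum_S(G_s-g_s)^+\le\xi N+Rk$. Therefore
$$\sum_S(g_s-G_s)^+\le2\xi N+Rk.\tag{2}$$

Now consider a change by A alone between two dates that are not bad. B's payoff changes by at least $\gamma$, and her aspiration by at most $\gamma/4$. Both values of $g-G$ exceed $-\gamma/4$, so one of them is at least $\gamma/2$. Each date belongs to at most two changes. Therefore
$$\sum_S(g_s-G_s)^+\ge\frac\gamma4\Big(\frac{\rho N}4-2k\Big)=4\xi N-\frac{\gamma k}2.\tag{3}$$

Together, (2) and (3) give $k\ge\xi N/R$. So at least $\xi N/(2R)$ of the dates $t,\dots,t+N-2$ are both bad and open. After each of them, a pair in $U$ is played with probability at least $\varphi(\xi)^2$. By (A4), outside a further event of probability $e^{-\kappa N}$, the window contains at least $4\kappa N$ visits to $U$. This is incompatible with the event in (ii), so (ii) holds.

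Finally, choose $\ell$ so that also $\kappa\ell\ge C+r+1$, and put $K_0=(\Delta+1)e^{2\ell+1}$. ■

**Proof of Proposition 2.** A downward aspiration tremble at a pure state creates no shortfall, so the pair never changes. After any other tremble at a pure state in $U$, we have $F_0\ge K$ and $G_0\ge0$. Convergence to a pair outside $U$ requires $F$ to fall below $\Delta+1$. So $\operatorname{out}(U)\le e^{-r/\varepsilon}$ by Lemma 5.

The game with the bonus is generic, since $K>\Delta$. Fix $c\in U$. Then $J(\cdot,c)\le2\Delta$ at every pair. Lemma 2, applied a second time if (b) holds, gives
$$(W+W^2)(d,c)\ge e^{-(2C_0\Delta+1)/\varepsilon}\qquad(d\notin U).$$
With $r=2C_0\Delta+3$, inequality (1) yields $\pi(U^c)\le e^{-1/\varepsilon}$. ■

**Proof of Proposition 3.** Shift the payoffs into an interval $[0,\Delta]$, and let $\gamma\in(0,1]$ bound the gaps between B's payoffs from below.

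The pair $c$ gives at least one player the maxmin payoff or more, since otherwise the pair of maxmin actions would dominate it. Call that player A. Put
$$U=\{d:f(d)\ge f(c)\},\qquad V=\{d:g(d)\ge g(c)\}.$$
Efficiency gives $U\cap V=\{c\}$. By the choice of A,
$$\text{every row contains }c\text{ or a pair outside }U.\tag{4}$$

*Step 1: construction.* A *move* is a transition between pairs in which A changes action only if the first pair is outside $U$, and B changes action only if it is outside $V$. A column is *safe* if it is contained in $V\setminus\{c\}$. Use the first of the following cases that applies.

1. The pair $c$ can be reached by moves from every pair.
2. Some column is safe.
3. Neither of these holds.

In Case 3, take a minimal nonempty set $Z$ of pairs that is closed under moves and excludes $c$. By minimality, any member of $Z$ can be reached from any other. Also $Z\subset U\cup V$, since $c$ is one move from any pair outside both sets.

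If a member of $Z$ lies in $U$, then B can move, so its whole row lies in $Z$. By (4), that row meets $V$. If a member lies in $V$, its whole column lies in $Z$. That column is not safe, so it meets $U$. Hence $Z$ contains a full row, a full column, and some pair $u\in U$. In particular, $Z$ is one move from every pair other than $c$.

The set $Z$ contains at least two members of $V$. One lies in the full row, which is not the row of $c$. Another lies where the full column meets the row of $c$, since otherwise B could move from there to $c$. Name these two $v$ and $v'$, with $g(v)<g(v')$.

For $L\ge4(\Delta+2)$ and $K>\Delta+1$, define
$$f'=f+K\mathbf 1_U,\qquad
g'=\begin{cases}g+L\mathbf 1_V&\text{in Cases 1 and 2},\\ g+L\mathbf 1_V+L\mathbf 1_{\{g>g(v)\}}&\text{in Case 3}.\end{cases}$$
This game is ordinally equivalent to the original one. We work with it from now on.

Start with $F_0\ge K$ and $G_0\ge L$. Let $\tau_A$ and $\tau_B$ be the first dates at which the respective aspirations are at most $\Delta+1$, and let $\tau=\min(\tau_A,\tau_B)$. Before $\tau$, each move has probability at least $\rho$. We apply Lemma 3 to B, with $Y=V$ and with $L$ in place of $K$.

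*Step 2: condition (i).* Take an open date $t\ge t_0$. We describe a way to reach $c$ within $O(1/\varepsilon)$ dates with both shortfalls at most $\Delta+3$, unless $\tau$ arrives first. Its probability is at least $e^{-C/\varepsilon}$, with $C$ independent of $K$ and $L$. Since $t\ge t_0$, the bound on A's shortfall at $c$ is automatic. So is the bound on B's in Cases 1 and 2.

In Case 1, a bounded number of moves suffices.

In Case 2, B moves to a safe column. She has no shortfall there while $G<L-1$. By Lemma 1, with probability at least $e^{-1/p^2}$ she keeps the column until $G\ge L-1$, whatever A does. By (A2) this takes $O(1/\varepsilon)$ dates. The column is disjoint from $U$, so Lemma 4 then leads to $c$.

In Case 3, put $y=L+\Delta+2$ and move into $Z$. If $G<y$, go to $v'$, where $g'\ge2L$. Otherwise go to $u$, where $g'\le\Delta$. Repeat that pair until $G$ has crossed $y$. Since $0\le G\le2L+\Delta+1$ and $y\le5L/4$, fact (A2) shows that this takes at most $\lceil2/\varepsilon\rceil$ dates. Then go to $v$ in a bounded number of moves. By (A1), $G=y+o(1)$ on arrival, while $g'(v)\le L+\Delta$. So both shortfalls at $v$ are at least 1, and $c$ can be played next. B's shortfall at $c$ is at most $\Delta+3$. Every step on this path has probability at least $\rho$.

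Lemma 1 and (A5) now give condition (i), with a constant independent of $K$ and $L$.

*Step 3: condition (ii).* By (4), $V$ is at most two moves from any pair outside it. Indeed, B can move to $c$ or to a pair outside $U$, and if the latter is not in $V$, then $c$ is one further move away.

A window of $N$ dates contains at least $N/4$ disjoint blocks of three dates. With conditional probability at least $\rho^2$, a block contains a visit to $V$ or a date not earlier than $\tau$. By (A4), condition (ii) holds with $\kappa=\rho^2/32$.

*Step 4: choice of bonuses.* Let $r=C_0\Delta+3$. By Lemma 3, we can fix $L$, independently of $K$, so that $\Pr(\tau=\tau_B<\infty)\le e^{-r/\varepsilon}$.

Next apply Lemma 5 and Proposition 2 to the game $(f,g')$, whose payoffs lie in $[0,2L+\Delta]$. We can fix $K$ so that $\Pr(\tau_A<\infty)\le e^{-r/\varepsilon}$ and $U$ is strongly selected. Neither choice involves the tremble distributions.

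Every pair other than $c$ lies outside $U$ or outside $V$, so convergence to it requires $\tau<\infty$. Downward aspiration trembles at $c$ again have no effect on play. Hence $\operatorname{out}(\{c\})\le2e^{-r/\varepsilon}$.

Every pair in $U\setminus\{c\}$ has $J(\cdot,c)\le\Delta$, and any pair that dominates it also lies in $U$. So Lemma 2 gives $(W+W^2)(d,c)\ge e^{-(C_0\Delta+1)/\varepsilon}$ for $d\in U\setminus\{c\}$. By (1), $\pi(U\setminus\{c\})\le6e^{-2/\varepsilon}$. Since $U$ is strongly selected, so is $c$. ■

**Proof of Proposition 4.** Stationarity gives $1-\pi(d)\ge\pi(d)(1-W(d,d))$, and hence
$$1-\pi(d)\ge\tfrac12(1-W(d,d)).$$
Let $c$ dominate $d$. Then $J(d,c)=0$, and either alternative of Lemma 2 gives part (a).

For part (b), we show that $1-W(d,d)$ is bounded away from zero. Return to the proof of Lemma 2. Case 2 gives this directly. If $c$ is played with aspirations within $2x$ of $h(d)$, no shortfall arises while it is repeated. By Lemma 1, it is then repeated forever with probability at least $e^{-2/p^2}$. This settles Case 1.

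In Case 3, condition only on the rise in A's aspiration. Let $s$ be the first date at which B plays $b^*$, her only other action, and put $\rho_0=\varphi(x_0/2)$. At each date from 1 to $\min(s,N+2)$, each of A's actions has conditional probability at least $\rho_0$, independently of B's current draw. So
$$\Pr(s\le N+2,\ c_s=c)\ge\rho_0\Pr(s\le N+2).$$

It remains to bound the last probability. Suppose that $s>N$. By (A4), outside an event of vanishing probability, $d'$ has been played at least $\rho_0N/2$ times by date $N$, and $d$ at all other dates. At most $n=o(N)$ of these dates lie in an unfinished round. Apply (A3) with B's payoffs and aspiration measured from $g(d)$. It shows that $G_{N+1}-g(d)$ is bounded away from zero. So, with probability bounded away from zero, $d$ is played at date $N+1$ and $b^*$ at date $N+2$. ■

**Proof of Proposition 5.** Here $C$ denotes constants that depend only on $q$ and $\sigma$. Let $\bar q=\sup q$ and $w=\bar q(1-\bar q)$. Choose $y\ge2\sigma+4$ such that
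$$\tfrac34w\le q(x)(1-q(x'))\le\tfrac54w\qquad\text{for all }x,x'\ge y-\sigma.\tag{5}$$
Put
$$r_0=-\log(1-\tfrac23w),\qquad r_1=-\log(1-\tfrac54w),\qquad r_2=-\log(1-\tfrac43w),$$
and $r=\min(r_0,r_2-r_1)>0$. Write $\theta=2ye^{\ell+4}$ and assume $\ell\ge1$. Let $N=\lceil\ell/\varepsilon\rceil$ and $k=\lceil1/\varepsilon\rceil$.

Start with $F_0\ge\theta$ and $G_0\ge0$, and let $\tau$ be the first date with $\max(F_t,G_t)\le y$. We bound $\Pr(\tau<\infty)$. Call a date *diagonal* if $\mathsf{CC}$ or $\mathsf{DD}$ is played. Call $t$ *critical* if it is diagonal, $t<\tau$, and $\max(F_t,G_t)\le ye^{\ell+2}$. Let $E_t$ be the event that $\tau>t+N$ and at most $k$ of the dates $t,\dots,t+N$ are not diagonal.

Suppose that $\tau<\infty$. By (A3), $\tau>N+k$, and both aspirations are at most $ye^{\ell+2}$ during $[\tau-N-k,\tau)$. The number $j$ of nondiagonal dates in this interval satisfies $\varepsilon e^{-\ell-2}\theta j\le F_\tau+G_\tau\le2y$, so $j<k$. Thus one of its first $k$ dates is critical, and $E_t$ occurs for that date $t$.

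Fix a history ending at a critical date $t$, and define $u\in[0,\ell+2]$ by
$$ye^u=\max\{y,\min(F_t,G_t)\}.$$
We compare the probability of $E_t$ with the probability of settling into exploitation.

*Step 1: an upper bound for $E_t$.* At a diagonal date before $\tau$, some player has shortfall at least $y-\sigma$. If that player switches with probability $q_1$, then exactly one player switches with probability at least $\min(q_1,1-q_1)\ge3w/4$. If both aspirations are at least $y$, then by (5) this probability is at least $3w/2$.

Set $r(s)=r_2$ if both aspirations at date $s$ are at least $y$, and $r(s)=r_0$ otherwise. Since $\frac89\cdot\frac32=\frac43$ and $\frac89\cdot\frac34=\frac23$, the running product of the factors
$$e^{r(s)}\,9^{-\mathbf 1\{s+1\text{ is not diagonal}\}},$$
over diagonal dates $s\ge t$ before $\tau$, is a supermartingale.

By (A3), $r(s)=r_2$ for at least $(u-2)/\varepsilon$ dates in $[t,t+N)$. On $E_t$, the logarithm of the product over this window is therefore at least
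$$r_0N+(r_2-r_0)(u-2)/\varepsilon-(r_2+\log9)k.$$
Markov's inequality gives
$$\Pr(E_t\mid\text{history})\le\exp\big(-[r_0(\ell-u)+r_2u-C]/\varepsilon\big).\tag{6}$$

*Step 2: a lower bound for settling.* By symmetry, suppose that $F_t\ge G_t$. Then $F_t>y$ and $G_t\le ye^u$, and $F\le\theta$ from now on. Consider the following four stages.

First, reach $\mathsf{DC}$. From $\mathsf{CC}$, A switches. From $\mathsf{DD}$ with $G_t\ge\delta+1$, B switches. From $\mathsf{DD}$ with $G_t<\delta+1$, A switches and $\mathsf{CD}$ is repeated until $G\ge\delta+2$. By (A2) this takes at most $\lceil1/(2\varepsilon)\rceil$ dates, so $F$ remains above $y/2$. Then A switches back, and next B switches. In every case $G\le ye^u+o(1)$ on arrival.

Second, repeat $\mathsf{DC}$ for $k$ dates, after which $F\ge\theta/2$. The first two stages together have probability at least $e^{-C/\varepsilon}$.

Third, until $G\le y+\sigma+1$, require only that $\mathsf{CD}$ not be played. B's payoffs are then at most $\sigma$, so by (A2) this stage lasts at most $\lceil u/\varepsilon\rceil$ dates. By (A3), $F\ge y$ throughout. At a diagonal date, $\mathsf{CD}$ follows with probability at most $5w/4$, by (5). At $\mathsf{DC}$, player A has no shortfall, so $\mathsf{CD}$ cannot follow. This stage therefore has probability at least $e^{-r_1\lceil u/\varepsilon\rceil}$.

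Fourth, if the third stage ends at a diagonal date, both aspirations are still at least $y$, and one step returns play to $\mathsf{DC}$. The shortfalls at $\mathsf{DC}$ are zero for A and at most $y+\sigma+2$ for B. By Lemma 1, it is repeated forever with probability at least $e^{-C/\varepsilon}$.

Let $N'=\lceil(\ell+5)/\varepsilon\rceil$, and let $S_t$ be the event that the last change of pair occurs in $(t,t+N']$. We have shown that
$$\Pr(S_t\mid\text{history})\ge\exp\big(-[r_1u+C]/\varepsilon\big).\tag{7}$$

*Step 3: comparison.* For $0\le u\le\ell+2$ we have $r_0(\ell-u)+(r_2-r_1)u\ge r\ell-2r_0$. On any path, at most $N'$ of the events $S_t$ occur. So (6) and (7) give
$$\Pr(\tau<\infty)\le\sum_t\Pr(t\text{ is critical},\,E_t)\le e^{-(r\ell-C)/\varepsilon}\sum_t\Pr(S_t)\le N'e^{-(r\ell-C)/\varepsilon}.$$
For slow adjustment, the factor $N'$ can be absorbed by increasing $C$ by one.

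Let $Y=\{\mathsf{DC},\mathsf{CD}\}$. A downward tremble at $\mathsf{DC}$ does not change play. After any other tremble there, $F_0\ge\theta$ and $G_0\ge0$, and convergence to $\mathsf{CC}$ or $\mathsf{DD}$ requires $\tau<\infty$. The same argument applies at $\mathsf{CD}$. So $\operatorname{out}(Y)\le e^{-(r\ell-C)/\varepsilon}$.

Each of $\mathsf{CC}$ and $\mathsf{DD}$ shares an action with $\mathsf{DC}$, and has $J(\cdot,\mathsf{DC})\le\sigma$. Lemma 2 and (1) now give $\pi(Y^c)\le e^{-(r\ell-C)/\varepsilon}$, with a larger $C$. This is the stated bound, with $\theta_0=2ye^{4+C/r}$ and $C\ge r$. ■
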